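\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}[1]{\R^{d_{#1}}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Nets}{\mathfrak{N}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Haff}{\mathcal{H}_{\mathrm{aff}}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof that recurrent neural networks approximate
flows of control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Aguiar, Das and Johansson that flows of
continuous-time control systems can be uniformly approximated by an
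architecture built on a discrete-time recurrent neural network.
We deduce it from the density of feedforward networks by one compactness
argument and one algebraic identity, without error propagation estimates
or matrix factorisations.
The proof does not use the Lipschitz hypothesis of the theorem.
A small modification shows that approximation is possible exactly when the
flow over one control period is continuous.
\end{abstract}

\section{Introduction}

Neural networks have long served as models of continuous-time dynamics.
Continuous-time recurrent networks can reproduce the trajectories of a
differential equation on bounded time intervals, see
Sontag~\cite{Sontag92} and Funahashi and Nakamura~\cite{FN93}, and on
unbounded intervals under a stability condition~\cite{HR20}.
Such a model must still be integrated in order to make a prediction.

Aguiar, Das and Johansson~\cite{ADJosc} proposed to learn the flow function
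itself, using an encoder, a discrete-time Recurrent Neural Network (RNN),
an interpolation step and a decoder.
Their architecture has since been applied to spiking
systems~\cite{ADJspike,Aguiar24} and to spatiotemporal systems~\cite{RHYME}.
In~\cite{ADJ} they proved that it is a universal approximator.

Their proof, the only one we know of, passes through the universality of
RNNs for discrete-time systems~\cite{Sontag92,JNG95,SZ06}.
The usual approach to that result is to approximate the one-step map and
follow the growth of the error by means of Lipschitz constants.
Bishop~\cite{Bishop22} reviews it and gives an alternative for deep RNNs
which store their past inputs.
In~\cite{ADJ} the error analysis takes a family of enlarged reachable sets,
three sequences of constants and two inductive estimates.
A rank factorisation and three changes of variables then turn the
approximating map into an RNN, and a further estimate deals with the
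interpolation.

Here we give a simpler proof of the full theorem, based on two observations.
Firstly, once the interpolation is absorbed into the one-step map, the flow
and the model are instances of the same finite recursion.
Limits can be taken through this recursion, which replaces all of the error
analysis.
Secondly, adding one constant neuron per state coordinate gives the output
layer of any network an explicit right inverse.
This replaces all of the linear algebra.
The only approximation result we quote is Hornik's theorem on feedforward
networks~\cite{Hornik91}, which is also the starting point of~\cite{ADJ}.

The ingredients have precedents.
The recursive description of the flow and the choice of the function $\Psi$
to be approximated are taken from~\cite{ADJ}.
Constant neurons appear there as well, where their number is determined by
the rank factorisation.
Obtaining an RNN by exchanging the two layers of a network is standard, see
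e.g.~\cite[Lemma~A.1]{HGB22}.
Testing uniform convergence along convergent sequences of points is the
classical method of continuous convergence~\cite{Car29}, and the
compatibility of approximation with composition is a familiar tool for deep
networks~\cite[Appendix~F]{Teshima20}, \cite[Lemma~2.7]{Cai23}.
Our contribution is to arrange the problem so that these elementary devices
suffice.

Sections~\ref{sec:prelim} and~\ref{sec:arch} fix the setting, and
Section~\ref{sec:statement} states the theorem.
Its proof consists of the two lemmas of Section~\ref{sec:dt}, which are
combined in Section~\ref{sec:proof}.
Section~\ref{sec:ode}, which is not needed for the proof, finds the weakest
possible hypothesis and checks it for differential equations.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We use $\Norm{\cdot}$ for the Euclidean norm and $\Id$ for identity and
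inclusion maps.
Let $E \subset \R^m$ and $f: E \to \R^n$.
We say that $f_j \to f$ \emph{on compacts} if the convergence is uniform on
each compact subset of $E$; the $f_j$ may be defined on a larger set.
If in addition $f$ is continuous, then
\begin{equation}\label{eq:cc}
    v_j \to v \text{ in } E \quad\Longrightarrow\quad f_j(v_j) \to f(v).
\end{equation}
Indeed, $f(v_j) \to f(v)$, and $f_j(v_j) - f(v_j) \to 0$ because
$\{v, v_1, v_2, \dots\}$ is compact.

\subsection{Flows of control systems in continuous time}
Let $X \subset \Sp{x}$ be open, and let $\U$ be a set of inputs
$u: \R_{\geq 0} \to \Sp{u}$ which is closed under the shifts
$u^s := u(\cdot + s)$, $s \geq 0$.
The \emph{flow} of a control system~\cite[Chapter~2]{Sontag98} is a map
$\varphi: \R_{\geq 0} \times X \times \U \to X$ with these properties:
\begin{itemize}
    \item Identity: $\varphi(0, x, u) = x$.
    \item Semigroup:
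        $\varphi(s + t, x, u) = \varphi(t, \varphi(s, x, u), u^s)$.
    \item Causality: $\varphi(t, x, u)$ depends on $u$ only through its
        restriction to $[0, t)$.\footnote{Causality is implicit
        in~\cite{ADJ}, where it underlies the recursive formula for
        $\varphi$. The theorem would be false without it. For piecewise
        constant inputs,
        $\varphi(t,x,u) = x + \int_{\Delta}^{t+\Delta} u(s)\,\mathrm{d}s$
        meets all the other hypotheses, but its value at $t = \Delta$
        depends on $\omega_1$, while that of the model~\eqref{eq:model}
        does not.}
\end{itemize}

\subsection{Neural networks as function approximators}
Fix a bounded, continuous, nonconstant function $\sigma: \R \to \R$, and let
$\sigma_p$ denote its coordinatewise action on $\R^p$.
A \emph{network} is a map of the form
\begin{equation}\label{eq:net}
    g(v) = C\sigma_p(Av + b) + c,
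\end{equation}
with any $p \geq 1$, matrices $A, C$ and vectors $b, c$.
The networks from $\R^m$ to $\R^n$ form the class $\Nets^{m,n}_\sigma$.
Those of the special form $v \mapsto \sigma_p(Av + b)$, which serve as
right-hand sides of RNNs, form the class $\Nets^0_{\sigma,p}$.
We use the following result; the vector-valued form follows from the scalar
one by placing networks side by side.

\begin{theorem*}[{Hornik~\cite[Theorem~2]{Hornik91}}]
If $K \subset \R^m$ is compact, every continuous function $K \to \R^n$ is a
uniform limit on $K$ of networks in $\Nets^{m,n}_\sigma$.
\end{theorem*}

Consequently, a continuous function on $\R^m$, or on
\begin{equation*}
    D := [0, 1] \times X \times \Sp{\omega},
\end{equation*}
is a limit of networks on compacts.
It suffices to approximate it within $1/j$ on the closed ball of radius $j$
or, respectively, on the compact set $D_j$ of those
$(\tau, x, \omega) \in D$ for which $\Norm{x}, \Norm{\omega} \leq j$ and
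$\operatorname{dist}(x, \Sp{x} \setminus X) \geq 1/j$.
As $X$ is open, each compact subset of $D$ lies in $D_j$ for all large $j$.

\section{Architecture Definition}\label{sec:arch}
We recall the architecture of~\cite{ADJosc,ADJ} and write it in the same
form as the flow.

\subsection{Class of inputs}
Fix $\Delta > 0$ and a function
$\alpha: \Sp{\omega} \times \R_{\geq 0} \to \Sp{u}$ such that each
$\alpha(\omega, \cdot)$ has period~$1$.
A sequence $(\omega_k)_{k \geq 0}$ in $\Sp{\omega}$ parameterises the input
\begin{equation*}
    u(t) = \alpha(\omega_k, t/\Delta), \quad k\Delta \leq t < (k+1)\Delta.
\end{equation*}
We write $\U(\Omega)$ for the set of inputs with all $\omega_k \in \Omega$,
and $u_\omega$ for the input with all $\omega_k = \omega$.
An input is always understood to come with its parameter sequence.
If several sequences in $\Omega$ give the same input, our bounds hold for
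each of them.

\subsection{Representing flows by discrete-time systems}
For $t \geq 0$ write $t = (k_t + \tau_t)\Delta$ with $k_t$ an integer and
$0 \leq \tau_t < 1$.

\begin{definition}
Let $Z \subset \Sp{z}$, $\beta: X \to Z$, $\gamma: Z \to \Sp{x}$ and
$G: [0,1] \times Z \times \Sp{\omega} \to Z$.
For $t \geq 0$, $x \in X$ and $u$ parameterised by $(\omega_k)$, set
\begin{equation}\label{eq:rec}
\begin{gathered}
    z_0 = \beta(x), \qquad z_{k+1} = G(1, z_k, \omega_k), \\
    F[\beta, G, \gamma](t, x, u)
        := \gamma\big(G(\tau_t, z_{k_t}, \omega_{k_t})\big).
\end{gathered}
\end{equation}
\end{definition}

Suppose that $\U(K_\omega) \subset \U$ for all compact $K_\omega$, and
define $\Phi: D \to X$ by
\begin{equation*}
    \Phi(\tau, x, \omega) := \varphi(\tau\Delta, x, u_\omega).
\end{equation*}
For $u \in \U(K_\omega)$, the inputs $u^{k\Delta}$ and $u_{\omega_k}$ agree
on $[0, \Delta)$.
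The semigroup property and causality therefore give
$\varphi((k + \tau)\Delta, x, u)
= \Phi(\tau, \varphi(k\Delta, x, u), \omega_k)$ for $\tau \in [0,1]$.
Hence, for such inputs,
\begin{equation}\label{eq:flow}
    \varphi = F[\Id, \Phi, \Id].
\end{equation}

The model consists of an encoder $\beta: \Sp{x} \to \Sp{z}$, a decoder
$\gamma: \Sp{z} \to \Sp{x}$ and a map $h \in \Nets^0_{\sigma, d_z}$ with
arguments $(\tau, z, \omega)$.
It runs the RNN $z_{k+1} = h(1, z_k, \omega_k)$ from $z_0 = \beta(x)$ and
returns
\begin{equation}\label{eq:model}
    \hat\varphi(t, x, u) = \gamma\big((1 - \tau_t) z_{k_t}
        + \tau_t h(\tau_t, z_{k_t}, \omega_{k_t})\big).
\end{equation}
For any function $f(\tau, z, \omega)$ whose values have the dimension
of~$z$, put
\begin{equation*}
    \bar f(\tau, z, \omega) := (1 - \tau) z + \tau f(\tau, z, \omega).
\end{equation*}
Since $\bar h = h$ at $\tau = 1$, the model~\eqref{eq:model} is simply
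\begin{equation*}
    \hat\varphi = F[\beta, \bar h, \gamma].
\end{equation*}
Let $\Hyp$ be the set of these models, for all $d_z$, in which $\beta$ and
$\gamma$ are networks.
Let $\Haff$ be the set of those in which $\beta$ and $\gamma$ are affine and
$\gamma \circ \beta = \Id$ on $\Sp{x}$.

\section{Statement of the Main Result}\label{sec:statement}

\begin{theorem}[{\cite[Theorem~1]{ADJ}}]\label{thm:main}
Let $\varphi$ be the flow of a control system, and assume the following.
\begin{enumerate}
    \item $\U(K_\omega) \subset \U$ for every compact
        $K_\omega \subset \Sp{\omega}$.
    \item Each function $\Phi(\cdot, x, \omega)$ has a right derivative
        at~$0$.
    \item The function $\Psi: D \to \Sp{x}$, given for $\tau > 0$ by
        \begin{equation*}
            \Psi(\tau, x, \omega)
                := x + \tau^{-1}\big(\Phi(\tau, x, \omega) - x\big)
        \end{equation*}
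        and for $\tau = 0$ by the limit as $\tau \downarrow 0$, is
        continuous, and locally Lipschitz in $x$.
\end{enumerate}
Let $\eps > 0$ and $T \geq 0$, let $K_x \subset X$ and
$K_\omega \subset \Sp{\omega}$ be compact, and put
\begin{equation}\label{eq:Q}
    Q := [0, T] \times K_x \times \U(K_\omega).
\end{equation}
Then each of the classes $\Hyp$ and $\Haff$ contains a model $\hat\varphi$
such that $\Norm{\varphi - \hat\varphi} < \eps$ everywhere on $Q$.
\end{theorem}

In~\cite{ADJ} the affine encoder and decoder are presented as a particular
choice within $\Hyp$.
Since networks are bounded and these affine maps are not, we treat the two
assertions separately and prove both.

\section{Approximation and Realisation of Discrete-Time Systems}
\label{sec:dt}

The first lemma says that limits can be taken through the
recursion~\eqref{eq:rec}.

\begin{lemma}\label{lem:limit}
Let $Z \subset \Sp{z}$ be open, and let $\beta: X \to Z$,
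$G: [0,1] \times Z \times \Sp{\omega} \to Z$ and $\gamma: Z \to \Sp{x}$ be
continuous.
Let $\beta_j, G_j, \gamma_j$ be maps of the same kind with $\Sp{z}$ in place
of $Z$, converging on compacts to $\beta, G, \gamma$.
Then $F_j := F[\beta_j, G_j, \gamma_j]$ converges to
$F := F[\beta, G, \gamma]$ uniformly on every set $Q$ of the
form~\eqref{eq:Q}.
\end{lemma}

\begin{proof}
If not, then along a subsequence there are points
$q_j = (t_j, x_j, u_j) \in Q$ with $\Norm{F_j(q_j) - F(q_j)}$ bounded away
from zero.
Let $\omega^j_k \in K_\omega$ be the parameters of $u_j$.
Since $k_t$ takes finitely many values on $[0,T]$, we may pass to a further
subsequence along which $k_{t_j} = n$ is constant and
\begin{equation*}
    (\tau_{t_j}, x_j, \omega^j_0, \dots, \omega^j_n)
        \to (\tau, x, \omega_0, \dots, \omega_n)
\end{equation*}
in the compact set $[0,1] \times K_x \times K_\omega^{n+1}$.

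Set $z_0 = \beta(x)$ and $z_{k+1} = G(1, z_k, \omega_k)$ for $k < n$, and
let $z^j_k$ be the states in the computation~\eqref{eq:rec} of $F_j(q_j)$.
By~\eqref{eq:cc}, $z^j_0 = \beta_j(x_j) \to z_0$.
If $z^j_k \to z_k$ with $k < n$, then $z^j_k$ lies in the open set $Z$ for
large $j$, and~\eqref{eq:cc} gives
$z^j_{k+1} = G_j(1, z^j_k, \omega^j_k) \to z_{k+1}$.
Thus $z^j_n \to z_n$, and two more steps of the same kind yield
\begin{equation*}
    F_j(q_j) = \gamma_j\big(G_j(\tau_{t_j}, z^j_n, \omega^j_n)\big)
        \to \gamma\big(G(\tau, z_n, \omega_n)\big).
\end{equation*}
The argument applies equally with $\beta, G, \gamma$ in place of
$\beta_j, G_j, \gamma_j$.
So $F(q_j)$ has the same limit, a contradiction.
\end{proof}

The second lemma says that the recursion driven by an arbitrary network is
reproduced exactly by a model.

\begin{lemma}\label{lem:real}
If $g \in \Nets_\sigma^{1 + d_x + d_\omega,\, d_x}$, then
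$F[\Id, \bar g, \Id] \in \Haff$.
\end{lemma}

\begin{proof}
Write $g$ as in~\eqref{eq:net}.
Let $\Sp{z} = \R^p \times \Sp{x}$, and define
\begin{align*}
    s(v) &:= \big(\sigma_p(Av + b),\ \sigma_{d_x}(0)\big), \\
    \gamma(z', z'') &:= Cz' + z'' + c - \sigma_{d_x}(0), \\
    \beta(x) &:= \big(0,\ x - c + \sigma_{d_x}(0)\big).
\end{align*}
Then $\gamma \circ s = g$ and $\gamma \circ \beta = \Id$.
The map $h(\tau, z, \omega) := s(\tau, \gamma(z), \omega)$ is $\sigma_{d_z}$
applied to an affine function, so $h \in \Nets^0_{\sigma, d_z}$.
Since $\gamma$ is affine,
\begin{align*}
    \gamma\big(\bar h(\tau, z, \omega)\big)
        &= (1 - \tau)\gamma(z) + \tau g(\tau, \gamma(z), \omega) \\
        &= \bar g(\tau, \gamma(z), \omega).
\end{align*}
So $\gamma$ carries each step of the recursion for $\bar h$, started at
$\beta(x)$, to the corresponding step of the recursion for $\bar g$, started
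at $\gamma(\beta(x)) = x$.
That is, $F[\beta, \bar h, \gamma] = F[\Id, \bar g, \Id]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We have $\Phi = \bar\Psi$, by the definition of $\Psi$ for $\tau > 0$ and by
the identity property for $\tau = 0$.
In particular, $\Phi$ is continuous.
Choose networks $g_j \to \Psi$ on compacts.
As $\bar g_j - \Phi = \tau(g_j - \Psi)$,
\begin{equation}\label{eq:key}
    \bar g_j \to \Phi \quad \text{on compacts.}
\end{equation}
By Lemma~\ref{lem:limit} with $Z = X$, and by~\eqref{eq:flow},
\begin{equation*}
    F[\Id, \bar g_j, \Id] \to F[\Id, \Phi, \Id] = \varphi
    \quad \text{uniformly on } Q.
\end{equation*}
The functions on the left belong to $\Haff$ by Lemma~\ref{lem:real}.
Hence some $F[\beta, \bar h, \gamma] \in \Haff$ is within $\eps/2$ of
$\varphi$ on $Q$, which proves the assertion for $\Haff$.

Now keep $h$ fixed and choose networks $\beta_j \to \beta$ and
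$\gamma_j \to \gamma$ on compacts.
By Lemma~\ref{lem:limit} with $Z = \Sp{z}$ and $G_j = G = \bar h$, the
models $F[\beta_j, \bar h, \gamma_j] \in \Hyp$ converge to
$F[\beta, \bar h, \gamma]$ uniformly on $Q$.
For large $j$ they differ from $\varphi$ by less than $\eps$ on $Q$, which
proves the assertion for $\Hyp$. \qed

\section{Continuous Flows and Differential Equations}\label{sec:ode}

The Lipschitz condition played no part above.
The rest of Assumptions~2 and~3 served only to obtain~\eqref{eq:key} and the
continuity of $\Phi$, and the latter turns out to be enough.

\begin{theorem}\label{thm:iff}
Let $\varphi$ be a flow satisfying Assumption~1.
The conclusion of Theorem~\ref{thm:main} holds for all $\eps$ and $Q$ if and
only if $\Phi$ is continuous.
\end{theorem}

\begin{proof}
Let $\Phi$ be continuous.
Choose a network $g_j$ which on $D_j$ is within $1/j$ of the continuous
function
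\begin{equation*}
    \Psi_j(\tau, x, \omega)
        := x + \frac{\Phi(\tau, x, \omega) - x}{\max\{\tau, 1/j\}}.
\end{equation*}
Then $\|\bar g_j - \bar\Psi_j\| \leq 1/j$ on $D_j$, and at
$(\tau, x, \omega)$ the difference $\Phi - \bar\Psi_j$ equals
\begin{equation*}
    \max\{0, 1 - j\tau\}\,
        \big(\Phi(\tau, x, \omega) - \Phi(0, x, \omega)\big).
\end{equation*}
The first factor is at most $1$ and vanishes for $\tau \geq 1/j$.
By the uniform continuity of $\Phi$ on each $D_i$, the product tends to zero
on compacts.
So~\eqref{eq:key} holds, and the rest of Section~\ref{sec:proof} applies
unchanged.

Conversely, every model satisfies
$\hat\varphi(\tau\Delta, x, u_\omega)
= \gamma(\bar h(\tau, \beta(x), \omega))$ for $\tau \in [0,1]$, and this
expression is continuous in $(\tau, x, \omega)$.
If the conclusion holds, $\Phi$ is therefore a limit on compacts of
continuous functions, and so is continuous.
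\end{proof}

For example, with scalar piecewise constant inputs, Theorem~\ref{thm:iff}
covers the flow
$\varphi(t, x, u) = (x^3 + \int_0^t u(s)\,\mathrm{d}s)^{1/3}$, which
violates Assumption~2 at $x = 0$.

Consider now the differential equation
\begin{equation}\label{eq:ode}
    \dot\xi(t) = f(\xi(t), u(t)), \quad \xi(0) = x.
\end{equation}
In~\cite[Lemma~1]{ADJ}, the assumptions of Theorem~\ref{thm:main} are
verified for continuously differentiable $f$ by studying the variational
equation.
With Theorem~\ref{thm:iff}, the textbook argument for continuous dependence
suffices.

\begin{corollary}
Suppose that
\begin{enumerate}[I)]
    \item each $u_\omega$ is bounded and measurable, and
        $u_{\omega^j} \to u_\omega$ uniformly whenever
        $\omega^j \to \omega$;
    \item $f: X \times \Sp{u} \to \Sp{x}$ is continuous, it is Lipschitz in
        $x$ on each compact set, and~\eqref{eq:ode} has a solution on
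        $\R_{\geq 0}$ for every $x \in X$ and bounded measurable $u$.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:main} holds for the flow
of~\eqref{eq:ode}, with $\U$ the set of bounded measurable inputs.
\end{corollary}

\begin{proof}
By~I, the function $\omega \mapsto \sup_t \Norm{u_\omega(t)}$ is continuous.
It is thus bounded on compact sets, which gives Assumption~1.

Let $(\tau_j, x_j, \omega^j) \to (\tau, x, \omega)$ in $D$, and let $\xi_j$
and $\xi$ be the solutions for the data $(x_j, u_{\omega^j})$ and
$(x, u_\omega)$.
Choose $r > 0$ such that the closed $r$-neighbourhood $K$ of
$\xi([0, \Delta])$ lies in $X$.
Let $B$ be a closed ball containing the values of all these inputs, and let
$L$ be a Lipschitz constant in $x$ for $f$ on $K \times B$.
As long as $t \leq \Delta$ and $\xi_j$ has stayed in $K$, Gr\"onwall's
inequality bounds $\Norm{\xi_j(t) - \xi(t)}$ by
\begin{equation*}
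    \mathrm{e}^{L\Delta}\Big(\Norm{x_j - x} + \int_0^\Delta
        \Norm{f(\xi, u_{\omega^j}) - f(\xi, u_\omega)} \mathrm{d}s\Big).
\end{equation*}
This tends to zero, since $f$ is uniformly continuous on $K \times B$.
Once it is less than $r$, the distance $\Norm{\xi_j(t) - \xi(t)}$ cannot
reach $r$, so the bound holds on all of $[0, \Delta]$.
Hence $\xi_j(\tau_j\Delta) \to \xi(\tau\Delta)$.
This shows that $\Phi$ is continuous, and Theorem~\ref{thm:iff} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The universality theorem of~\cite{ADJ} follows from the density of
feedforward networks and two elementary facts: a finite recursion depends
continuously on the maps defining it, and a recursion driven by a network is
an RNN up to affine encoding and decoding.
The same reasoning identifies the continuity of $\Phi$ as the exact
condition for approximation.

The simplification has two costs, neither of which affects the statement.
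The compactness argument does not say how accurately $\Psi$ must be
approximated, whereas the Lipschitz estimates of~\cite{ADJ} do, and such
information would be needed to derive approximation rates.
Moreover, for a given network~\eqref{eq:net}, Lemma~\ref{lem:real} uses
$p + d_x$ hidden states instead of $p + d_x - \operatorname{rank} C$.

\begin{thebibliography}{99}

\bibitem{Sontag92}
E.~D. Sontag, ``Neural nets as systems models and controllers,'' in
\emph{Proc. Seventh Yale Workshop on Adaptive and Learning Systems}, 1992.

\bibitem{FN93}
K.~Funahashi and Y.~Nakamura, ``Approximation of dynamical systems by
continuous time recurrent neural networks,'' \emph{Neural Networks},
vol.~6, no.~6, pp.~801--806, 1993.

\bibitem{HR20}
J.~Hanson and M.~Raginsky, ``Universal simulation of stable dynamical
systems by recurrent neural nets,'' in \emph{Proc. 2nd Conf. on Learning for
Dynamics and Control}, PMLR, vol.~120, 2020.

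\bibitem{ADJosc}
M.~Aguiar, A.~Das, and K.~H. Johansson, ``Learning flow functions from data
with applications to nonlinear oscillators,'' \emph{IFAC-PapersOnLine},
vol.~56, no.~2, 2023.

\bibitem{ADJspike}
M.~Aguiar, A.~Das, and K.~H. Johansson, ``Learning flow functions of spiking
systems,'' in \emph{Proc. 6th Annual Learning for Dynamics and Control
Conf.}, PMLR, vol.~242, 2024, pp.~591--602.

\bibitem{Aguiar24}
M.~Aguiar, ``Learning flow functions: architectures, universal approximation
and applications to spiking systems,'' Licentiate thesis, KTH Royal
Institute of Technology, 2024.

\bibitem{RHYME}
M.~Ruiter, M.~Aguiar, J.~Rap, K.~H. Johansson, and A.~Das, ``RHYME-XT: A
neural operator for spatiotemporal control systems,'' arXiv:2603.17867,
2026.

\bibitem{ADJ}
M.~Aguiar, A.~Das, and K.~H. Johansson, ``Universal approximation of flows
of control systems by recurrent neural networks,'' in \emph{Proc. IEEE Conf.
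on Decision and Control}, 2023. Numbering follows arXiv:2304.00352.

\bibitem{JNG95}
L.~Jin, P.~N. Nikiforuk, and M.~M. Gupta, ``Approximation of discrete-time
state-space trajectories using dynamic recurrent neural networks,''
\emph{IEEE Trans. Autom. Control}, vol.~40, no.~7, pp.~1266--1270, 1995.

\bibitem{SZ06}
A.~M. Sch\"afer and H.~G. Zimmermann, ``Recurrent neural networks are
universal approximators,'' in \emph{Proc. Int. Conf. on Artificial Neural
Networks}, 2006.

\bibitem{Bishop22}
A.~N. Bishop, ``Universal time-uniform trajectory approximation for random
dynamical systems with recurrent neural networks,'' arXiv:2211.08018, 2022.

\bibitem{Hornik91}
K.~Hornik, ``Approximation capabilities of multilayer feedforward
networks,'' \emph{Neural Networks}, vol.~4, no.~2, pp.~251--257, 1991.

\bibitem{HGB22}
C.~Hutter, R.~G\"ul, and H.~B\"olcskei, ``Metric entropy limits on recurrent
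neural network learning of linear dynamical systems,'' arXiv:2105.02556,
2021.

\bibitem{Car29}
C.~Carath\'eodory, ``Stetige Konvergenz und normale Familien von
Funktionen,'' \emph{Math. Ann.}, vol.~101, pp.~515--533, 1929.

\bibitem{Teshima20}
T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama,
``Coupling-based invertible neural networks are universal diffeomorphism
approximators,'' in \emph{Advances in Neural Information Processing
Systems}, 2020, arXiv:2006.11469.

\bibitem{Cai23}
Y.~Cai, ``Vocabulary for universal approximation: A linguistic perspective
of mapping compositions,'' arXiv:2305.12205, 2023.

\bibitem{Sontag98}
E.~D. Sontag, \emph{Mathematical Control Theory: Deterministic Finite
Dimensional Systems}, 2nd~ed. Springer, 1998.

\end{thebibliography}

\end{document}
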